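# Learning Linear Attention with the Fewest Heads and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

One layer of multi-head linear attention in dimension $d$ is agnostically learnable in polynomial time. The guarantee stated by Yau et al. uses $d^2$ heads and order $d^4/\epsilon$ examples. For bounded labels and arbitrary inputs, we give a faster learner that competes with networks of every size using $(1-1/\sqrt2+o(1))d^2$ heads and, at constant confidence, $O(d^3/\epsilon)$ examples. The constant $1-1/\sqrt2$ and the order of the sample size are both optimal. The learned network's output is clipped, and no such guarantee holds for an unclipped network. On data that pass the identifiability test of Yau et al., we remove the dimension from the head count: every $H$-head teacher is recovered with $O(H^2)$ heads, stably under noise. We also extend polynomial-time agnostic learning to every fixed depth.

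## 1 Introduction

Linear attention removes the softmax from a Transformer layer [2]. It is one of the few attention architectures with a learning algorithm for arbitrary input distributions, due to Yau et al. [1]. They write multi-head linear attention (MHLA) as a linear function of cubic features, run least squares, and split the solution into heads by an SVD.

Their main theorem returns $d^2$ heads. It states excess risk $\epsilon$ with probability $1-\delta$ from $N=O((d^4+\log(1/\delta))/\epsilon)$ examples, in time $O(Nd^4n_{\max}/\epsilon)$, where $n_{\max}$ is the maximum sequence length. The numbers $d^2$ and $d^4$ come from the size of one particular relaxation, and we know of no later work that lowers either.

*How many heads, and how many examples, does agnostic learning of linear attention require?*

We answer both parts. The optimal head count is asymptotic to $(1-1/\sqrt2)d^2\approx0.293\,d^2$. To reach it, we build a network of that size which computes zero and whose small perturbations move in every direction of function space. Fitting any target then takes one linear solve. The optimal sample size is of order $d^3/\epsilon$, because the $d$ output coordinates can be learned for the price of one.

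This many heads are needed to compete with large networks, but they are wasteful when the data come from a small one. Yau et al. give a checkable condition under which the data determine the teacher's function. Even then, their SVD can return $d^2$ heads for a teacher with one.

*Once the data identify the teacher, can we efficiently find a network whose head count depends only on the teacher's?*

We can, with no assumption on the teacher's weights. Our results are:

- A polynomial-time agnostic learner with asymptotically optimal head count and optimal sample size, together with the matching lower bounds (Section 2.1).
- A polynomial-time learner with $O(H^2)$ heads for certifiably identifiable data (Section 2.2).
- Polynomial-time agnostic learning at every fixed depth, by a network of the same depth (Section 3).

## 2 Technical Overview

Throughout, $d\ge2$, $\rho=1-1/\sqrt2$, and $C$ is an absolute constant that may change between occurrences. Running times count exact arithmetic operations. Gaussian sampling is a primitive, as is the SVD in Section 2.2.

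**Definition 2.1 (MHLA).** For $\Theta=\{(V_h,Q_h)\}_{h\le H}$ with $V_h,Q_h\in\mathbb R^{d\times d}$, and $Z\in\mathbb R^{d\times n}$ with columns $Z_{:i}$, let
$$f_\Theta(Z)=\sum_hV_hZZ^\top Q_hZ_{:n},\qquad T_\Theta(z)=\sum_h(V_hz)(z^\top Q_h).$$

Thus $f_\Theta(Z)=\sum_iT_\Theta(Z_{:i})Z_{:n}$. Here $T_\Theta$ lies in the space $\mathcal T$ of $d\times d$ matrices of quadratic forms on $\mathbb R^d$. A head is a column of linear forms times a row of linear forms.

We use the features from the certificate in [1]:
$$x(Z)=\big((ZZ^\top)_{jk}Z_{\ell n}\big)_{j\le k,\ \ell}\in\mathbb R^p,\qquad p=d^2(d+1)/2 .$$
Listing coefficients identifies $\mathcal T$ with $\mathbb R^{d\times p}$, and $T_\Theta$ with a matrix $W_\Theta$ such that $f_\Theta=W_\Theta x$. For each $n\ge2$ the features are linearly independent polynomials, since their parts of degree two in the first token are distinct monomials.

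Call $\Theta_0$ a **seed** if $T_{\Theta_0}=0$ and the derivative $\mathsf D$ of $\Theta\mapsto T_\Theta$ at $\Theta_0$ maps onto $\mathcal T$. For a seed, bilinearity gives
$$T_{\alpha\Theta_0+\dot\Theta/\alpha}=\mathsf D\dot\Theta+\alpha^{-2}T_{\dot\Theta}.\tag{1}$$

### 2.1 Polynomial-time learnability

Write $\mathcal R(f)=\mathbb E\|f(Z)-y\|^2$, and let $\operatorname{clip}$ be projection onto the unit ball. For $B\in[1,\infty]$, let $\mathrm{OPT}_B$ be the infimum of $\mathcal R(f_\Theta)$ over networks with any number of heads and $\|f_\Theta(Z)\|\le B$ almost surely. The choice $B=\infty$ places no restriction on the competitor.

> **Algorithm 1: MHLA learning from a seed**
>
> 1. Compute $x_i=x(Z_i)$ for all examples.
> 2. If $B^2>p$, use part of the sample to build the test of Lemma B.4. Keep only the remaining examples that it accepts.
> 3. Find a least squares solution $\hat W\in\mathbb R^{d\times p}$.
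> 4. Build the seed $\Theta_0$ of Theorem 2.3 and solve $\mathsf D\dot\Theta=\hat W$.
> 5. Return $\hat\Theta=\alpha\Theta_0+\dot\Theta/\alpha$, where $\alpha^2>\|W_{\dot\Theta}\|_F\max_{i\le N}\|x_i\|/\epsilon$.

**Theorem 2.2 (Optimal learnability of linear attention).** Let $\epsilon,\delta\in(0,1/2)$, and let examples be i.i.d. from any distribution with $\|y\|\le1$. From
$$N=O\!\left(\frac{d^3+\min\{B^2,d^3\}\log(1/\delta)}{\epsilon}\right)$$
examples, Algorithm 1 returns a network with
$$h_d\le\min\big\{(d+1)\lceil d/2\rceil,\ \rho d^2+O(d^{1.94})\big\}$$
heads such that, with probability at least $1-\delta$,
$$\mathcal R(\operatorname{clip}\circ f_{\hat\Theta})\le\mathrm{OPT}_B+\epsilon .$$
Its running time is $O\big(Nd^2n_{\max}+Nd^{4.14}\log(1/\epsilon)\log(1/\delta)\big)$.

We have $h_d<d^2$ for every $d\ge2$. At constant confidence, with unrestricted competitors and labels of norm at most one, the bounds compare as follows.

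| | Heads | Examples | Time |
|---|---|---|---|
| Stated in [1] | $d^2$ | $O(d^4/\epsilon)$ | $O(d^8n_{\max}/\epsilon^2)$ |
| Theorem 2.2 | $(\rho+o(1))d^2$ | $O(d^3/\epsilon)$ | $\tilde O((d^5n_{\max}+d^{7.14})/\epsilon)$ |

The head count comes from a statement about expressivity.

**Theorem 2.3 (Number of heads).** A seed with $h_d$ heads can be built, and any equation $\mathsf D\dot\Theta=W$ solved, in time $O(d^6)$ with probability one. Every MHLA is exactly equal to one with $h_d$ heads, and some MHLA needs more than $\rho d^2$ heads.

**Theorem 2.4 (Lower bounds).** The following hold regardless of running time.

(a) For each $\gamma\in(0,\rho)$ there is $\epsilon>0$ with the following property. For every $d$, some distribution with $\|y\|\le1$ has $\mathrm{OPT}_1=0$, while all clipped networks with at most $(\rho-\gamma)d^2$ heads have risk above $\epsilon$.

(b) For $\epsilon\le1/32$ and $\delta\le1/8$, every learner needs $\Omega((d^3+\log(1/\delta))/\epsilon)$ examples. This holds for arbitrary output predictors, even against competitors with $d$ heads and $B=1$.

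(c) No finite sample size gives the guarantee of Theorem 2.2 with $\epsilon=\delta=1/4$ for an unclipped MHLA.

Rescaling the labels in (b) shows that some bound on their scale is necessary. The theorem in [1] is printed with neither a label bound nor clipping, so (b) and (c) show that it needs a repair of this kind.

**Proof Idea.** Networks with $r$ heads have at most $r(2d^2-r)$ degrees of freedom, while $\dim\mathcal T\approx d^4/2$. These agree at $r=\rho d^2$. To attain this count, we split the coordinates into small blocks. Surjectivity of $\mathsf D$ then asks that four subspaces, placed on the edges of a four-cycle, span a tensor product. This is possible at relative dimension $\rho$.

The resulting network must also compute zero. Adding a negated copy would double its size. Instead we make its output a small matrix tensored with an identity, which a sum-of-squares identity cancels with $o(d^2)$ heads.

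For the sample size, each half of the data supplies the norm in which we control the other half. Gaussian averaging keeps the output dimension out of the bound. The proofs are in Appendices A–C.

### 2.2 Identifiability

Following [1], a dataset is *certifiably identifiable* if $\Lambda_D=\frac1N\sum_ix_ix_i^\top$ is positive definite. This holds almost surely when $N\ge p$ inputs of length at least two are drawn independently from any density. Let $\mathcal L$ be the mean squared training loss. Let $\mathcal L_H$ and $\mathcal L_\infty$ be its infima over $H$-head networks and over all networks.

**Theorem 2.5 (A head count independent of dimension).** Suppose $\|y_i\|\le1$ and $\Lambda_D$ has least eigenvalue $\lambda>0$ and condition number $\kappa$. Given $H\le d^2$, an algorithm running in time $\mathrm{poly}(N,d,n_{\max},\log(\kappa/\epsilon\delta))$ returns, with probability at least $1-\delta$, a network $\hat\Theta$ with $O(H^2)$ heads satisfying the following.

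(a) If $y_i=f_{\Theta^*}(Z_i)$ for an $H$-head network $\Theta^*$, then $f_{\hat\Theta}=f_{\Theta^*}$ on all inputs of all lengths.

(b) If, given the inputs, the labels are independent with means $f_{\Theta^*}(Z_i)$, then for every $Z$,
$$\|f_{\hat\Theta}(Z)-f_{\Theta^*}(Z)\|^2\le CH^3\,\frac{d^3+\log(1/\delta)}{\lambda N}\,\|Z\|_F^6 .$$

(c) For arbitrary labels, $\mathcal L(\hat\Theta)-\mathcal L_\infty\le C\kappa H^3(\mathcal L_H-\mathcal L_\infty)+\epsilon$.

The teacher's heads may be degenerate, arbitrarily large, or nearly cancelling.

**Proof Idea.** The matrix $T_{\Theta^*}(z)$ has rank at most $H$ everywhere, so its Schur complement at a generic point vanishes. Differentiating twice expresses it by $O(H)$ heads plus $O(H)$ rows and columns. Each row or column takes another $O(H)$ heads. Integration by parts at a complex Gaussian point makes this stable with no loss in $d$ (Appendix D).

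## 3 Application to learning deep linear attention

A depth-$L$ network starts from $Z^0=Z$ and applies
$$Z^l=A_lZ^{l-1}+\sum_hV_{l,h}Z^{l-1}(Z^{l-1})^\top Q_{l,h}Z^{l-1}.$$
It outputs the last column of $Z^L\in\mathbb R^{d\times n}$. Hidden widths and head counts are arbitrary.

**Corollary 3.1.** Fix $L$, and define $\mathrm{OPT}_B$ over depth-$L$ networks. The risk guarantee of Theorem 2.2 is achievable in polynomial time with $d^{3^L}$ in place of $d^3$ in the sample size. The output is a clipped depth-$L$ network whose widths and head counts are at most $d^{3^L}$. Theorem 2.4(b) has the analogue $\Omega_L((d^{3^L}+\log(1/\delta))/\epsilon)$ for this class.

The proof is in Appendix E.

## 4 Related Work

### 4.1 Expressivity of attention

The linearization, the features and the certificate are from [1]. Henry et al. [3] and Alexandr et al. [4] study the dimension and defining equations of linear attention models.

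Our head bounds borrow from other areas. The constant $\rho$ is Shearer's threshold for the four-cycle. Lemma A.1 is an explicit case of the tightness of the quantum local lemma, proved by He et al. [5], and follows their splitting and genericity argument. Lemma A.2 is a simplified form of a construction of Hrubeš [6], who obtains the better exponent $1.62$. The scaling in (1) is that of lazy training [7]. The exact case of Lemma D.1 goes back to Flanders [8], and differentiated Schur complements appear in work on partition rank [9].

### 4.2 Learning attention

For softmax attention, the algorithms of [10–12] assume structured inputs or query access.

For scalar regression with arbitrary inputs, expected excess risk $O(p/N)$ is known [13, 14]. Mourtada et al. [14] show that those estimators can fail with constant probability, and give a high-probability estimator without a polynomial running time. The efficient method of [15] depends on norm bounds. The obstruction in Theorem 2.4(c) is known for linear predictors [14, 16].

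We need a high-probability bound that is free of the output dimension, and prove one in Appendix B. It uses forward and reverse martingales as in [17], offset processes as in [18], and leverage scores of uniform samples as in [19].

## 5 Conclusion and Limitations

Competing with all linear attention layers takes $(1-1/\sqrt2+o(1))d^2$ heads and $\Theta(d^3/\epsilon)$ examples, and both are attainable in polynomial time. On identifiable data, an $H$-head teacher costs only $O(H^2)$ heads.

The sample bound is tight when $B$ or $\delta$ is constant. For $B=\infty$ it improves on the bound stated in [1] when $\log(1/\delta)=o(d)$. Algorithm 1 may return large weights, and we have not studied it numerically. Theorem 2.5(c) is a multiplicative guarantee, weaker than that of Theorem 2.2. The best head count for efficient distribution-free learning against a small $H$ remains open.

## A Realizability with Few Heads

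**Lemma A.1 (Four-cycle).** Let $b$ be even and $t=\lceil\rho b\rceil$. Let $\theta=(v_c,q_c)_{c\le tb}$ and $\theta'=(v'_c,q'_c)_{c\le tb}$ be lists of $b\times b$ matrices. For almost all $(\theta,\theta')$, the tensors with $(a,j,k,\ell)$ entries
$$(v_c)_{aj}X_{k\ell},\qquad(q_c)_{j\ell}X_{ak},\qquad(v'_c)_{ak}X_{j\ell},\qquad(q'_c)_{k\ell}X_{aj},$$
over all $c$ and all matrices $X$, span $(\mathbb R^b)^{\otimes4}$.

*Proof.* Spanning means that some minor is nonzero, so one example suffices. Note that $2t\le b$. Let the $v_c$ be the $tb$ matrix units with $a\le2t$ and $j\le b/2$. Let the $q_c$ be the $tb$ matrix units with $j>b/2$ and $\ell\le2t$.

The problem now splits over $j$. It suffices that the two primed families span the tensors in $(a,k,\ell)$ in each of two senses:

1. modulo the coordinates with $a\le2t$;
2. modulo the coordinates with $\ell\le2t$.

For the first, let the $q'_c$ be the units with $k\le t$, and let the $v'_c$ include all units with $a>2t$ and $k>t$. There is room for these if $(b-2t)(b-t)\le tb$, that is, if $b^2-4tb+2t^2\le0$. This holds because $\rho\le t/b\le1/2$.

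Exchanging $a$ and $\ell$ gives a choice for the second condition. Each condition therefore holds off the zero set of a nonzero polynomial in $\theta'$, so some $\theta'$ satisfies both. ∎

**Lemma A.2 (After Hrubeš).** For every quadratic form $q$ on $\mathbb R^d$, the matrix $q(z)I_d$ is computed by $O(d^{1.82})$ heads.

*Proof.* For symmetric $M$ we have $4z^\top Mz=\|(M+I)z\|^2-\|(M-I)z\|^2$. So it suffices to treat $q(z)=\|z\|^2$.

Let $m$ be the least multiple of four with $2^m\ge d$. Take real symmetric anticommuting matrices $\gamma_1,\dots,\gamma_m$ of size $2^m$ with $\gamma_i^2=I$, such as the Jordan–Wigner matrices. For $S\subset[m]$ of size $m/2$, let $\gamma_S$ be the ordered product of the $\gamma_i$ with $i\in S$.

We have $\gamma_S\gamma_S^\top=I$. In general $\gamma_S\gamma_{S'}^\top$ is, up to sign, a product of $2|S\setminus S'|$ distinct generators. It is therefore antisymmetric when $|S\setminus S'|$ is odd.

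Put $\pi(i)=\prod_{l=1}^{m/4}(1-i/(2l))$, which equals $1$ at $0$ and vanishes at $2,4,\dots,m/2$. Each column of the symmetric matrix $\big(\pi(|S\setminus S'|)\big)_{S,S'}$ is a polynomial of degree at most $m/4$ in the indicator vector of $S$. Its rank is thus at most $\sum_{l\le m/4}\binom ml\le2^{0.812m}$. Factor its entries as $a_S^\top b_{S'}$ in that dimension. Then
$$\Big(\sum_Sz_S\,\gamma_S\otimes a_S^\top\Big)\Big(\sum_Sz_S\,\gamma_S^\top\otimes b_S\Big)=\sum_Sz_S^2\,I,$$
because cross terms vanish at even distance and cancel in pairs at odd distance.

There are at least $d/(m+1)$ sets $S$, so $m+1$ copies cover all $d$ variables. Deleting surplus rows and columns gives $\|z\|^2I_d$ with at most $(m+1)2^{1.812m}=O(d^{1.82})$ heads. ∎

**Proof of Theorem 2.3.**

*The asymptotically optimal seed.* Let $b=2\lceil d^{0.06}\rceil$. Deleting coordinates from a seed leaves a seed, so after increasing $d$ by less than $b$ we may assume $d=gb$. Split $z$ into blocks $z^1,\dots,z^g\in\mathbb R^b$. For each $J\le g$, draw an independent Gaussian list $\theta^J=(v^J_c,q^J_c)_{c\le tb}$. Use three groups of heads.

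1. For $I,J\le g$ and $c\le tb$, take the column $e_I\otimes v_c^Jz^J$ and the row $e_I^\top\otimes(z^J)^\top q_c^J$. These $g^2tb\le(\rho+1/b)d^2$ heads sum to $I_g\otimes\tau(z)$, for a $b\times b$ matrix $\tau$ of quadratic forms.
2. Apply Lemma A.2 to each entry of $\tau$. This computes $-I_g\otimes\tau(z)$ with $O(b^2d^{1.82})$ heads.
3. For $a\le d$ and $j\le b$, take the column $e_a\sum_Jz^J_j$ and the zero row. This adds $db$ heads.

The network computes zero and has $\rho d^2+O(d^{1.94})$ heads.

The image of $\mathsf D$ contains each head's column times any row of linear forms, and any column of linear forms times each head's row. Fix an output block $(I,I')$ and indices $J<K$. Consider matrices supported in that block and bilinear in $(z^J,z^K)$. Index the coefficient of $z^J_jz^K_k$ in entry $(a,\ell)$ by $(a,j,k,\ell)$.

The columns of heads $(I,J,c)$ and $(I,K,c)$ give the two $v$ families of Lemma A.1 for $(\theta^J,\theta^K)$. The rows of heads $(I',J,c)$ and $(I',K,c)$ give the two $q$ families. Hence, almost surely, the image contains every matrix whose monomials join different blocks.

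Modulo those matrices, the third group gives every $e_ae_\ell^\top z_j^Jz_k^J$. So $\mathsf D$ is onto.

*A seed for small $d$.* Choose subspaces $E_0,\dots,E_d\subset\mathbb R^d$ of dimension $\lceil d/2\rceil$, any two of which span $\mathbb R^d$. Spans of disjoint sets of Vandermonde vectors will do. Let all rows be zero. Take the columns $\nu z_j$ for $\nu$ in a basis of $E_j$, $j\ge1$, and $\nu\sum_jz_j$ for $\nu$ in a basis of $E_0$.

Since $E_j+E_k=\mathbb R^d$, the image of $\mathsf D$ contains all terms in $z_jz_k$ with $j\ne k$. Since $E_j+E_0=\mathbb R^d$, it then contains all terms in $z_j^2$. This seed has $(d+1)\lceil d/2\rceil$ heads. We use whichever seed is smaller.

*Running time.* The first seed is the smaller for all large $d$. It has $O(d^2)$ heads and is built in time $O(d^5)$. To solve $\mathsf D\dot\Theta=W$, match the within-block monomials using the third group and subtract, in time $O(d^6)$. What remains splits into at most $g^4$ systems of size $O(b^4)$, which cost $O(d^4b^8)$ in total.

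*Exact representation.* By the submersion theorem, networks near a seed realize a neighborhood of $0$ in $\mathcal T$. Scaling the $V_h$ then gives all of $\mathcal T$.

Conversely, $T_\Theta$ is a linear function of $\sum_h\operatorname{vec}(V_h)\operatorname{vec}(Q_h)^\top$. The $d^2\times d^2$ matrices of rank at most $r$ form a variety of dimension $r(2d^2-r)$. For $r\le\rho d^2$ this is at most $d^4/2<dp=\dim\mathcal T$. ∎

## B Proof of the Main Theorem

The four lemmas below hold for any feature vector $x\in\mathbb R^p$. Let $\beta\ge1$ be a confidence parameter. For $A\succeq0$ define
$$h_A(x)=\min\big\{1,\ \inf\{s\ge0:xx^\top\preceq sA\}\big\}.$$
This is nonincreasing in $A$. The infimum equals $x^\top A^+x$ on the range of $A$ and is infinite elsewhere.

**Lemma B.1.** Let $x_1,\dots,x_M$ be i.i.d., $A_t=\sum_{i\le t}x_ix_i^\top$, and $\mu=\mathbb E_xh_{A_M}(x)$. Then $\mathbb E\mu\le2p/M$. With probability at least $1-e^{-\beta}$, we have $M\mu\le16p+8\beta$.

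*Proof.* Let $X_t=h_{A_{t-1}}(x_t)\in[0,1]$. By Sherman–Morrison, $X_t\le2x_t^\top A_t^+x_t$. Also $\sum_{i\le t}x_i^\top A_t^+x_i\le p$.

Condition on the unordered sample $\{x_1,\dots,x_t\}$ and on all later points. These determine all later $X_s$, and by exchangeability $X_t$ has conditional mean at most $2p/t$. Taking $t=M+1$ gives the first claim.

Let $\Sigma=\sum_{M/2<t\le M}X_t$. Using $e^X\le1+2X$ and the same conditioning repeatedly gives $\mathbb Ee^\Sigma\le e^{4p}$.

Now condition forwards. We have $\mu_t:=\mathbb E[X_t\mid x_1,\dots,x_{t-1}]\ge\mu$, and $e^{-X}\le1-X/2$ on $[0,1]$. Thus $\mathbb E\exp(\sum_t\mu_t/2-\Sigma)\le1$, and so $\mathbb Ee^{M\mu/4-\Sigma}\le1$. Cauchy–Schwarz gives $\mathbb Ee^{M\mu/8}\le e^{2p}$. Apply Markov's inequality. ∎

We use two standard facts [20]. For a separable class of functions $F$ evaluated at $M$ i.i.d. points, let $\mathrm{Rad}=\mathbb E\sup_F\sum_i\sigma_iF_i$, with independent uniform signs $\sigma_i$.

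- **Contraction.** Composing with a $c$-Lipschitz scalar function multiplies $\mathrm{Rad}$ by at most $c$.
- **Talagrand's inequality.** If $|F|\le c$ and $M\,\mathbb EF^2\le v$ throughout the class, then with probability at least $1-e^{-s}$, $\sup_F(M\,\mathbb EF-\sum_iF_i)\le C(\mathrm{Rad}+\sqrt{vs}+cs)$.

**Lemma B.2.** Let $(x_i,r_i)_{i\le2M}$ be i.i.d. in $\mathbb R^p\times\mathbb R^d$ with $\|r_i\|\le6$. Put
$$\psi_U(x,r)=\min\{2\langle r,Ux\rangle+\|Ux\|^2,\ 4\}.$$
With probability at least $1-Ce^{-\beta}$, every $U\in\mathbb R^{d\times p}$ satisfies
$$2M\,\mathbb E\psi_U\le\sum_{i\le2M}\Big(\psi_U(x_i,r_i)+\tfrac12\|Ux_i\|^2\Big)+C(p+\beta).$$

*Proof.* Let $A=\sum_{i>M}x_ix_i^\top$ and $\Gamma=16p+8\beta$. Condition on a second half of the sample for which $M\,\mathbb Eh_A\le\Gamma$. We show that
$$M\,\mathbb E\psi_U-\sum_{i\le M}\psi_U(x_i,r_i)\le\tfrac14\sum_{i\le2M}\|Ux_i\|^2+C\Gamma\quad\text{for all }U.\tag{2}$$
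Exchanging the halves and adding then proves the lemma.

*Far points.* Call $x$ far if $xx^\top\not\preceq A$. This event has probability at most $\Gamma/M$. By a Chernoff bound, the first half contains at most $2\Gamma$ far points, except with probability $e^{-\beta}$. Since $|\psi_U|\le36$, far points contribute at most $C\Gamma$ to the left side of (2).

*Change of variables.* Put $\xi=0$ at far points and $\xi=(A^+)^{1/2}x$ elsewhere. Put $\tilde U=UA^{1/2}$ and $\Delta=\tilde U\xi$. Then $\Delta=Ux$ unless $x$ is far, and
$$M\,\mathbb E\|\xi\|^2\le\Gamma,\qquad\|\tilde U\|_F^2=\sum_{i>M}\|Ux_i\|^2 .$$
Define
$$\chi=\min\{\|\Delta\|^2,1\},\qquad F=\psi_{\tilde U}(\xi,r)+\chi/4,\qquad v(\tilde U)=\|\tilde U\|_F^2+M\,\mathbb E\chi .$$
We have $|F|\le37\sqrt\chi$. So on the class $v(\tilde U)\le v$, we have $|F|\le37$ and $M\,\mathbb EF^2\le Cv$.

*Rademacher average of this class.* The functions $\langle r,\Delta\rangle$ have
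$$\mathrm{Rad}\le\sqrt v\;\mathbb E\Big\|\sum_i\sigma_ir_i\xi_i^\top\Big\|_F\le6\sqrt{v\Gamma}.$$
For the functions $\|\Delta\|$, let $\zeta$ be standard Gaussian in $\mathbb R^d$. Then
$$\sum_i\sigma_i\|\tilde U\xi_i\|=\sqrt{\tfrac\pi2}\,\mathbb E_\zeta\sum_i\sigma_i|\langle\tilde U^\top\zeta,\xi_i\rangle|\le\sqrt{\tfrac\pi2}\,\|\tilde U\|_F\sup_{\|a\|\le1}\sum_i\sigma_i|\langle a,\xi_i\rangle| .$$
By contraction, these functions have $\mathrm{Rad}\le C\sqrt{v\Gamma}$.

Replacing $\|\Delta\|^2$ in $\psi$ by $\|\Delta\|\min\{\|\Delta\|,13\}$ changes nothing, since both versions of $\psi$ equal $4$ when $\|\Delta\|>13$. The replacement is Lipschitz in $\|\Delta\|$. Contraction and subadditivity therefore give $\mathrm{Rad}\le C\sqrt{v\Gamma}$ for the functions $F$.

*Union over scales.* Apply Talagrand's inequality with $v=2^k\Gamma$ and $s=\beta+k$ for every $k\ge0$. Except with probability $2e^{-\beta}$, the deviation on every such class is at most
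$$C\big(\sqrt{v\Gamma}+\sqrt{v(\beta+k)}+\beta+k\big)\le v/8+C'\Gamma .$$
Each $\tilde U$ lies in a class with $v\le\Gamma+2v(\tilde U)$. Hence
$$M\,\mathbb EF-\sum_{i\le M}F_i\le\tfrac14\|\tilde U\|_F^2+\tfrac14M\,\mathbb E\chi+C\Gamma .$$
The terms $\frac14M\,\mathbb E\chi$ cancel, and $\chi_i\le\|Ux_i\|^2$. This gives (2). ∎

Fix a competitor $W^*$ of finite risk. Write $r=W^*x-y$ and $u=\|r\|^2\mathbf 1\{\|r\|>6\}$.

**Lemma B.3.** Let $g:\mathbb R^p\to\{0,1\}$ be a fixed test with $g(x)u\le K$ almost surely. Let $\hat W$ minimize $\sum_{i\le2M}g(x_i)\|Wx_i-y_i\|^2$. With probability at least $1-Ce^{-\beta}$,
$$\mathcal R(\operatorname{clip}(\hat Wx))-\mathcal R(W^*x)\le C\,\frac{p+(1+K)\beta}M+4\Pr(g=0)-\tfrac19\mathbb Eu .$$

*Proof.* Put $U=\hat W-W^*$. Call a point *light* if $g=1$ and $\|r\|\le6$, and *heavy* if $g=1$ and $\|r\|>6$.

Clipping does not increase the loss, and keeps it at most $4$. The excess loss is therefore at most $\psi_U$ at light points, and at most $4-u$ everywhere. At heavy points $4-u\le-\frac89u$. So the excess risk is at most
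$$\mathbb E[\psi_U\mathbf 1_{\rm light}]-\tfrac89\mathbb Eu+4\Pr(g=0).$$

The normal equations say $\sum_ig(x_i)\langle r_i+Ux_i,Ux_i\rangle=0$. Since $2\langle r+\Delta,\Delta\rangle\ge-\|r\|^2/2$ for every $\Delta$,
$$\sum_{\rm light}\Big(\psi_U+\tfrac12\|Ux_i\|^2\Big)\le2\sum_{\rm light}\langle r_i+Ux_i,Ux_i\rangle\le\tfrac12\sum_{\rm heavy}u_i .$$
By Bernstein's inequality, $\sum_{\rm heavy}u_i\le3M\,\mathbb Eu+CK\beta$ with probability at least $1-e^{-\beta}$.

Apply Lemma B.2 with $(x,r)$ replaced by zero at points that are not light. This gives $\mathbb E[\psi_U\mathbf 1_{\rm light}]\le\frac34\mathbb Eu+C(p+(1+K)\beta)/M$. Finally, $\frac34-\frac89<-\frac19$. ∎

**Lemma B.4.** From $O(p\beta/\epsilon)$ examples, and without knowing $W^*$, one can build a test $g$ such that, with probability at least $1-e^{-\beta}$,
$$\Pr(g=0)\le4\epsilon\qquad\text{and}\qquad g(x)u\le Cp\,(1+\mathbb Eu/\epsilon).$$

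*Proof.* Say that a group of points *covers* $x$ if $xx^\top\preceq\sum_{\rm group}x_jx_j^\top$. Scan a block of $m=\lceil1024p/\epsilon\rceil$ examples. Add each point to the current group unless a completed group covers it. A group is complete at $8p$ points. Stop after $J=\lceil\log_4(32/\epsilon)\rceil$ groups or at the end of the block.

To analyze the scan, let it run on an infinite stream. Let $q_t$ be the probability mass left uncovered by the first $t$ groups. The next group is i.i.d. from the uncovered part of the distribution, so Lemma B.1 gives $\mathbb E[q_{t+1}\mid\text{past}]\le q_t/4$. Hence $\Pr(q_J>\epsilon)\le1/32$.

Each group also halves $q_t$ with conditional probability at least $1/2$. So each interval $(2^k\epsilon,2^{k+1}\epsilon]$ contains $q_t$ for at most two values of $t$ in expectation. The next group takes $8p/q_t$ draws in expectation. Reaching $q_t\le\epsilon$ thus takes at most $32p/\epsilon$ draws in expectation, and more than $m$ with probability at most $1/32$.

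Call a block *good* if its completed groups leave mass at most $\epsilon$ uncovered and $\sum_{\rm block}u_j\le16m\,\mathbb Eu$. A block is good with probability at least $7/8$. If a group from a good block covers $x$, then
$$\|W^*x\|^2\le\sum_{\rm group}\|W^*x_j\|^2\le\sum_{\rm group}(74+2u_j)\le592p+32m\,\mathbb Eu .$$

Use $\lceil32\beta\rceil$ independent blocks, and accept $x$ if at least half of them cover it. By Hoeffding's inequality, three quarters of the blocks are good with probability at least $1-e^{-\beta}$.

In that case every accepted point is covered by a good block, which bounds $u\le2\|W^*x\|^2+2$. For a rejected point, the good blocks that miss it make up at least a quarter of all blocks. By Markov's inequality, such points have mass at most $4\epsilon$. ∎

**Proof of Theorem 2.2.** Take $\beta=\log(C/\delta)$ and a competitor $W^*$ within $\epsilon$ of $\mathrm{OPT}_B$.

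If $B^2\le p$, apply Lemma B.3 with $g\equiv1$, $K=(B+1)^2$ and $M=\lceil C(p+B^2\beta)/\epsilon\rceil$.

Otherwise use the test of Lemma B.4 and a fresh sample with $M=\lceil C'p\beta/\epsilon\rceil$. For large $C'$, the first term in Lemma B.3 is at most $\epsilon+\frac19\mathbb Eu$. In both cases $\operatorname{clip}(\hat Wx)$ has risk at most $\mathrm{OPT}_B+C\epsilon$.

By (1), $\|W_{\hat\Theta}x-\hat Wx\|\le\epsilon$ whenever $\|x\|\le\max_i\|x_i\|$. The remaining inputs have mass at most $\epsilon$, except with probability $(1-\epsilon)^N\le e^{-\beta}$. The clipped loss is $4$-Lipschitz in the prediction and at most $4$. So passing to $\hat\Theta$ adds at most $8\epsilon$ to the risk. Rescale $\epsilon$ by a constant.

Computing the features costs $O(Nd^2n_{\max}+Np)$. With matrix multiplication exponent below $2.38$, least squares costs $O(Np^{1.38})$, as does testing all examples against one group. There are $O(\beta\log(1/\epsilon))$ groups. The last two steps cost $O(d^6+Np)$. ∎

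## C Proofs of the Lower Bounds

Fix inputs $Z_1,\dots,Z_p$ whose features form a basis. Every labeling of them is realized by an MHLA. In (a) and the first part of (b), the input is uniform on these points.

**Proof of Theorem 2.4(a).** We use Warren's bound [21]: $m\ge k$ quadratic polynomials in $k$ variables have at most $(16em/k)^k$ sign patterns in $\{-,0,+\}^m$.

For an integer $M$, put $s=1/(2M\sqrt d)$ and $\epsilon=\gamma/(16M^2)$. Consider the $M^{dp}$ labelings with entries in $\{s,2s,\dots,Ms\}$. All labels have norm at most $1/2$. Suppose each labeling has a network $f$ with $r=\lfloor(\rho-\gamma)d^2\rfloor$ heads and clipped risk at most $\epsilon$.

Call the entry $(i,a)$ *missed* if $|f(Z_i)_a-y_{ia}|\ge s/2$. A point where clipping is active has loss at least $1/4\ge ds^2/4$. At any other point, each missed entry costs at least $s^2/4$. So at most $4\epsilon p/s^2=\gamma dp$ entries are missed.

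Describe the matrix $\sum_h\operatorname{vec}(V_h)\operatorname{vec}(Q_h)^\top$ by $r$ spanning rows and the coefficients of its other rows. There are at most $2^{d^2}$ choices of row positions. For each choice, the outputs are quadratic in
$$k=r(2d^2-r)\le(\tfrac12-\gamma)d^4\le(1-2\gamma)dp$$
parameters. By Warren's bound, the polynomials $f(Z_i)_a-(l+\frac12)s$, for $0\le l\le M$, have at most $C^{dp}M^{(1-2\gamma)dp}$ sign patterns in total.

A pattern determines all labels that are not missed, so it serves at most $2^{dp}M^{\gamma dp}$ labelings. Hence $M^{dp}\le(2C)^{dp}M^{(1-\gamma)dp}$. This is false once $M>(2C)^{1/\gamma}$. ∎

**Proof of Theorem 2.4(b).** Put $s^2=8\epsilon$. For $\sigma\in\{\pm1\}^p$, label $Z_i$ by $\pm e_1$ with mean $s\sigma_ie_1$. The regression function has one nonzero output coordinate, so the $d$ heads with columns $e_1z_j$ can realize it. A predictor's excess risk is at least $s^2$ times the fraction of signs it gets wrong.

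Flipping one $\sigma_i$ changes the law of the sample by at most $3Ns^2/p$ in KL divergence. If $N\le p/(24s^2)$, Pinsker's inequality bounds the total variation distance by $1/4$. For uniform $\sigma$, the expected fraction of wrong signs is then at least $3/8$. So this fraction exceeds $1/8$ with probability at least $2/7>\delta$. Thus $N=\Omega(p/\epsilon)$.

Now put all the mass on $Z_1$. The learner must find $\sigma_1$, and the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3Ns^2}$. Thus $N=\Omega(\log(1/\delta)/\epsilon)$. ∎

**Proof of Theorem 2.4(c).** Given $N$ copies of the one-token example $(e_1,e_1)$, a successful learner returns $\|f(e_1)\|\ge1/2$ with probability at least $3/4$. Now move mass $1/(10N)$ to the example $(te_1,0)$. The sample misses it with probability at least $0.9$. Since $f(te_1)=t^3f(e_1)$, the learner has risk at least $t^6/(40N)$ with probability above $1/2$. The zero network has risk at most $1$. Take $t$ large. ∎

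## D Proofs from the Identifiability Section

Write $T(z)=\sum_{j,k}z_jz_kT_{jk}$ with $T_{jk}=T_{kj}$. Define $T(u,w)=\sum u_jw_kT_{jk}$ and $\|T\|^2=\sum\|T_{jk}\|_F^2$. The corresponding matrix $W$ satisfies
$$\|T\|^2\le\|W\|_F^2\le2\|T\|^2,\qquad\|Wx(Z)\|\le\|T\|\,\|Z\|_F^3.\tag{3}$$
All Gaussian vectors in this appendix are independent, standard and complex.

For a square matrix $M_0$ with SVD $\sum_is_ia_ib_i^*$, its *truncation* $(\Pi,\Pi',R,k)$ is
$$\Pi=\sum_{s_i\le1}a_ia_i^*,\qquad\Pi'=\sum_{s_i\le1}b_ib_i^*,\qquad R=\sum_{s_i>1}s_i^{-1}b_ia_i^*,\qquad k=\operatorname{rank}R.$$
Thus $M_0R=I-\Pi$ and $RM_0=I-\Pi'$.

**Lemma D.1.** Let $M(w)=\sum_{j\ge1}w_jM_j$ be a square matrix of linear forms, let $w_0,w$ be Gaussian, and put $M_0=M(w_0)$. For an integer $r$, let $\bar r=r+\mathbb E\sum_{i>r}s_i(M_0)^2$. There is a random variable $g\ge0$ with $\mathbb Eg\le\bar r$ such that, for all matrices $X,Y$,
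$$\|XM(w)Y\|_F^2\le g\,\big(\|X\|_{\rm op}^2+\|XM_0\|_{\rm op}^2\big)\big(\|Y\|_{\rm op}^2+\|M_0Y\|_{\rm op}^2\big).\tag{4}$$
The truncation of $M_0$ satisfies $\mathbb Ek\le2\bar r$. Each of $\Pi M(w)\Pi'$, $\Pi M(w)R$ and $RM(w)\Pi'$ has squared Frobenius norm at most $4g$.

*Proof.* Put $P=(I+M_0M_0^*)^{-1}$, $P'=(I+M_0^*M_0)^{-1}$ and $g=\|P^{1/2}M(w)P'^{1/2}\|_F^2$. Inequality (4) follows from $\|XP^{-1/2}\|_{\rm op}^2\le\|X\|_{\rm op}^2+\|XM_0\|_{\rm op}^2$ and its analogue for $Y$.

The derivative of $M_0^*P$ with respect to $\bar w_{0j}$ is $(I-M_0^*PM_0)M_j^*P=P'M_j^*P$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(I-P)=\sum_j\mathbb E\big[w_{0j}\operatorname{tr}(M_jM_0^*P)\big]=\sum_j\mathbb E\operatorname{tr}(M_jP'M_j^*P)=\mathbb Eg .$$
The trace equals $\sum_is_i^2/(1+s_i^2)$, which lies between $k/2$ and $r+\sum_{i>r}s_i^2$. This bounds $\mathbb Eg$ and $\mathbb Ek$. For the three listed products, both brackets in (4) are at most $2$. ∎

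**Lemma D.2.** Suppose we are given $S\in\mathcal T$, $H$ and $\eta\ge0$, where $\|S-T\|\le\eta$ for some $T$ with $H$ heads. A polynomial-time algorithm returns, with probability at least $1/2$, a network $\hat\Theta$ with at most $CH^2$ heads and $\|T_{\hat\Theta}-S\|\le CH^{3/2}\eta$.

*Proof.* First let $\eta>0$, and rescale so that $\eta=1$. We may use complex heads, since taking real parts doubles their number and does not increase the error.

*Step 1: a small Schur complement.* The matrix $T(u,w)$ always has rank at most $2H$. For Gaussian $u,w$ we have $\mathbb E\|(S-T)(u,w)\|_F^2\le1$. The algorithm draws Gaussians $u_0,w_0$, and the analysis uses two more, $u,w$. Abbreviate
$$S^{00}=S(u_0,w_0),\quad S^{10}=S(u,w_0),\quad S^{01}=S(u_0,w),\quad S^{11}=S(u,w).$$

Let $(\Pi,\Pi',R,k)$ be the truncation of $S^{00}$. Apply Lemma D.1 to $u\mapsto S(u,w_0)$ and average over $w_0$. This gives $g_1$ with $\mathbb Eg_1\le2H+1$, and $\mathbb Ek\le4H+2$.

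Apply the lemma again, conditionally on $(u_0,u)$, to
$$M(w)=\begin{pmatrix}S(u_0,w)&S(u,w)\\0&S(u_0,w)\end{pmatrix}.$$
With $T$ in place of $S$ this matrix has rank at most $6H$, so we obtain $g_2$ with $\mathbb Eg_2\le6H+3$. Take
$$X=\begin{pmatrix}\Pi&-\Pi S^{10}R\end{pmatrix},\qquad Y=\begin{pmatrix}-RS^{10}\Pi'\\\Pi'\end{pmatrix}.$$
Then
$$XM(w_0)=\begin{pmatrix}\Pi S^{00}&\Pi S^{10}\Pi'\end{pmatrix},\qquad M(w_0)Y=\begin{pmatrix}\Pi S^{10}\Pi'\\S^{00}\Pi'\end{pmatrix}.$$
By the first application, both brackets in (4) are at most $2+8g_1$. Therefore
$$\Delta(u,w):=XM(w)Y=\Pi\big(S^{11}-S^{01}RS^{10}-S^{10}RS^{01}\big)\Pi'$$
has Frobenius norm at most $\sqrt{g_2}\,(2+8g_1)$. Hölder's inequality gives $\mathbb E\|\Delta(u,w)\|_F^{2/3}\le CH$.

For fixed $(u_0,w_0)$, the map $\Delta$ is bilinear. Its coefficient norm satisfies $\mathbb E_{u,w}\|\Delta(u,w)\|_F^2=\|\Delta\|^2$. The Gaussian fourth-moment formula, used once in each variable, gives $\mathbb E_{u,w}\|\Delta(u,w)\|_F^4\le4\|\Delta\|^4$. By Hölder's inequality again,
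$$\|\Delta\|^{2/3}\le4^{2/3}\,\mathbb E_{u,w}\|\Delta(u,w)\|_F^{2/3}.$$
So with probability at least $3/4$, we have $k\le CH$ and $\|\Delta\|\le CH^{3/2}$.

Set $u=w=z$, which does not increase the coefficient norm. With $a_i,b_i$ the top singular vectors of $S^{00}$,
$$\begin{aligned}S(z)={}&\sum_{i\le k}a_i\,a_i^*S(z)+\sum_{i\le k}\Pi S(z)b_i\,b_i^*\\&+\Pi\big[S(u_0,z)RS(z,w_0)+S(z,w_0)RS(u_0,z)\big]\Pi'+\Delta(z,z).\end{aligned}$$
The third term has $2k$ heads, because $R$ has rank $k$. We discard the fourth.

*Step 2: the rows and columns.* Fix $a=a_i$. Entry $\ell$ of $a^*S(z)$ is $z^\top M_\ell z$, where $(M_\ell)_{jj'}=a^*S_{jj'}e_\ell$. With $T$ in place of $S$, every combination of the $M_\ell$ is the symmetrization of a matrix of rank at most $H$.

So Lemma D.1 applies at a fresh Gaussian point with $\bar r\le2H+1$. Its truncation $(\Pi_1,\Pi_1',R_1,k_1)$ satisfies
$$\mathbb Ek_1\le CH,\qquad\mathbb E\sum_\ell\|\Pi_1M_\ell\Pi_1'\|_F^2\le CH .$$
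Discard $\Pi_1M_\ell\Pi_1'$. What remains of entry $\ell$ is
$$z^\top(I-\Pi_1)M_\ell z+z^\top\Pi_1M_\ell(I-\Pi_1')z .$$
This is a sum of $2k_1$ products of two linear forms, and in each product one factor does not depend on $\ell$. Multiplying by the column $a$ gives $2k_1$ heads.

Treat the columns $S(z)b_i$ by transposition. The factor $\Pi$ increases neither the head count nor the error. Over all $2k\le CH$ rows and columns, the expected number of heads is $O(H^2)$ and the expected error is $O(H^{3/2})$. By Markov's inequality both bounds hold, with larger constants, with conditional probability at least $3/4$. The overall success probability is at least $9/16$.

*The case $\eta=0$.* Truncate at $0$. For fixed Gaussian draws, the output equals the output for every sufficiently small $\eta>0$. With probability at least $1/2$, the success events for $\eta=1,\frac12,\frac13,\dots$ occur infinitely often. On that event the error is zero and there are at most $CH^2$ heads. ∎

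**Proof of Theorem 2.5.** Let $S\in\mathcal T$ be the unique least squares solution, with coefficient matrix $W_S$. Then
$$\mathcal L(\Theta)-\mathcal L_\infty=\|(W_\Theta-W_S)\Lambda_D^{1/2}\|_F^2.\tag{5}$$
Let $\eta_*$ be the distance from $S$ to the $H$-head networks. By (3) and (5), $\lambda\eta_*^2\le\mathcal L_H-\mathcal L_\infty\le1$.

Put $\eta_0^2=\min\{\epsilon,1/N\}/(CH^3\kappa\lambda)$. Run Lemma D.2 for $\eta=0,\eta_0,2\eta_0,4\eta_0,\dots$ up to $2\lambda^{-1/2}$, with $\lceil\log_2(2/\delta)\rceil$ trials each. Accept the first output that meets the lemma's two bounds, which can be checked directly. With probability at least $1-\delta/2$,
$$\|T_{\hat\Theta}-S\|\le CH^{3/2}\max\{\eta_0,\eta_*\}.\tag{6}$$
Combining (3), (5) and (6) proves (c).

In case (a), $S=T_{\Theta^*}$. With the same probability the search stops at $\eta=0$, and then $T_{\hat\Theta}=T_{\Theta^*}$.

In case (b), let $\Xi$ be the $N\times d$ noise matrix. Its rows are independent, centered, and of norm at most $2$. Let $P$ project onto the column space of the $N\times p$ feature matrix. Then $\lambda N\|S-T_{\Theta^*}\|^2\le\|P\Xi\|_F^2$.

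For random signs $\sigma$, the function $\|P\operatorname{diag}(\sigma)\Xi\|_F$ is convex and $2$-Lipschitz in $\sigma$, with mean at most $2\sqrt p$. Convex Lipschitz functions of independent signs are sub-Gaussian [20]. Symmetrization therefore gives $\mathbb Ee^{s\|P\Xi\|_F}\le e^{4s\sqrt p+Cs^2}$ for $s\ge0$. Hence $\|P\Xi\|_F^2\le C(p+\log(1/\delta))$ with probability at least $1-\delta/2$. Since $\eta_*\le\|S-T_{\Theta^*}\|$, claim (b) follows from (6), the triangle inequality and (3). ∎

## E Proof for Deep Networks

**Proof of Corollary 3.1.** Let $G=ZZ^\top$ and $k_l=(3^l-1)/2$, so that $k_l=3k_{l-1}+1$. Suppose $Z^{l-1}=MZ$, where the entries of $M$ are polynomials of degree at most $k_{l-1}$ in the entries of $G$. Then
$$Z^l=\Big(A_l+\sum_hV_{l,h}MGM^\top Q_{l,h}\Big)MZ$$
has the same form with degree at most $k_l$.

Every depth-$L$ network is therefore linear in the features $\mu(G)Z_{\ell n}$, where $\mu$ ranges over monomials of degree at most $k_L$. Their number is
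$$p_L=d\binom{d(d+1)/2+k_L}{k_L}\le d^{3^L},\qquad p_L=\Theta_L(d^{3^L}).$$

Conversely, suppose layer $l-1$ holds every row $\mu(G)Z_{\ell:}$ with $\deg\mu\le k_{l-1}$. The map $A_l$ copies these rows. Every further monomial of degree at most $k_l$ factors as $\mu_1\mu_2\mu_3G_{jk}$ with $\deg\mu_i\le k_{l-1}$. One head, with value row $\mu_1Z_{j:}$, key row $\mu_2Z_{k:}$ and query row $\mu_3Z_{\ell:}$, produces $\mu_1\mu_2\mu_3G_{jk}Z_{\ell:}$.

So $L$ layers compute all the features, with widths and head counts at most $p_L$. Any final linear map can be absorbed into $A_L$ and the $V_{L,h}$.

Lemmas B.3 and B.4, with $p_L$ in place of $p$, now give the upper bound. For $n=d+1$, the pairs $(G,Z_{:n})$ fill a set with nonempty interior, so the features are linearly independent. The proof of Theorem 2.4(b) then applies with $p_L$ inputs. ∎
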